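# A LOWER BOUND ON THE NOISE BIAS OF MONOTONE STOCHASTIC GRADIENTS FOR ESTIMATING A RANDOM PARAMETER IN A STOCHASTIC PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient methods that identify a diffusion coefficient from one noisy $H^1$ measurement of the state per realization. The source is smooth, positive and deterministic, and the noise is centered with unknown law. In dimension $d\ge2$, we prove that a bounded, measure-valued, single-sample stochastic gradient that is monotone in the coefficient and unbiased for all centered noise of size at most $s$ vanishes whenever the residual is at most $s$. If a monotone gradient is bounded by a multiple of the residual and is coercive in the energy norm, then its worst-case bias at noise level $s\le1$ is at least $\kappa s^2$. Energy least-squares attains this order. Giving up monotonicity removes the bias: an iteratively regularized scheme that satisfies only a Minty condition converges almost surely, under any centered noise of finite variance, to the minimal norm coefficient that reproduces the exact state.

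**Keywords.** Energy least-squares; Inverse problem; Lower bound; Measurement noise; Monotone variational inequality; Stochastic approximation.

## 1. Introduction

Let $D\subset\mathbb R^d$ be a smooth bounded domain, and let $f\in C^\infty(\bar D)$ be positive on $\bar D$. A random field $a$ on a probability space $(\Omega,\mathbb F,\mathbb P)$, bounded between two positive constants, determines a random state $u$ through

$$-\nabla\cdot(a(\omega,x)\nabla u(\omega,x))=f(x)\ \text{ in }D,\qquad u(\omega,x)=0\ \text{ on }\partial D.\tag{1.1}$$

We consider the recovery of $a$ from data $z=u+\eta$. Each realization is measured once, and the law of the centered noise $\eta$ is unknown.

Jadamba, Khan, Sama and Yang [1] expand $a$ in finitely many random variables and minimize the mean of the energy least-squares (ELS) misfit

$$J(a,z)=\frac12\int_D a\,|\nabla(u_a-z)|^2,\tag{1.2}$$

where $u_a$ is the state for the coefficient $a$. This misfit is convex in $a$, see [2, 3, 4], so the optimality condition is a monotone variational inequality. They solve it by an iteratively regularized stochastic gradient method, which extends that of [5] to Hilbert spaces. Their experiment is one-dimensional and noise-free, and they name higher dimensions and noisy data as the next steps.

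Noise does not average out of (1.2), because

$$\mathbb E\,J(a,u+\eta)=J(a,u)+\frac12\int_D a\,\mathbb E|\nabla\eta|^2 .$$

One might hope to remove the last term by choosing another convex misfit. The framework of [1] even allows a monotone map that is not a gradient. We show that neither choice helps when $d\ge2$. Our lower bounds concern search directions, called oracles, that use one sample at a time and are bounded as measures on $\bar D$.

- A monotone oracle that is bounded by a multiple of the residual and coercive in the energy norm has worst-case bias at least $\kappa s^2$ at every noise level $s\le1$ (Theorem 2.1). The ELS gradient is such an oracle, and its bias is $s^2/2$.
- Without any coercivity, a monotone oracle that is unbiased at level $s$ is zero whenever the residual is at most $s$ (Theorem 2.2). In particular, a bounded, differentiable, convex misfit whose mean is always minimized by the true coefficient does not depend on the coefficient (Corollary 2.1).
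- A nonmonotone oracle, with the same cost per step as ELS, gives an almost surely convergent scheme for all centered noise of finite variance (Theorem 3.1).

Bias caused by noisy regressors is classical. Loh and Wainwright [6] observe that correcting it destroys the convexity of a particular regression loss. Instrumental variables are another remedy, see [7] for a recent application to differential equations. The existence of consistent convex losses is studied in elicitation theory, where [8] gives positive results for scalar parameters and [9] bounds the dimension that a convex loss needs. To our knowledge, no earlier result excludes all convex misfits, or all monotone maps, in a class like ours for the identification problem (1.1).

The proofs use laminates and correctors from homogenization [10], and the transport equation that a state imposes on its coefficient [11]. The new ingredient is a commutator identity that every monotone oracle with small bias must satisfy along oscillating coefficients.

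There are five sections. Section 2 proves the lower bounds. Section 3 applies them to random parameters and analyzes the consistent scheme. Section 4 gives examples on sharpness, and Section 5 records the limits of the results.

## 2. A Bias Lower Bound for Monotone Oracles

### 2.1. Function spaces and oracles

Let $\Gamma\subset\partial D$ be nonempty and relatively open, and let

$$V=\{v\in H^1(D):v|_\Gamma=0\},\qquad \|v\|=\|\nabla v\|_{L^2}.$$

Problem (1.1) is the case $\Gamma=\partial D$. Fix $0<k_0<k_1$. For $k_0\le a\le k_1$, the state $u_a\in V$ solves $\int_D a\nabla u_a\cdot\nabla v=\int_Dfv$ for all $v\in V$. We have $\|u_a\|\le C$ and $\|u_a-u_c\|\le C\|a-c\|_\infty$. Testing both equations with $w=u_c-u_a$ gives

$$\int_D(a-c)\nabla u_a\cdot\nabla w=\int_Dc|\nabla w|^2,\qquad \int_D(a-c)\nabla u_c\cdot\nabla w=\int_Da|\nabla w|^2.\tag{2.1}$$

Let $\mathcal U$ be a nonempty set of coefficients $a\in C^\infty(\bar D)$ with $k_0\le a\le k_1$, open in $C^\infty(\bar D)$ for the supremum norm. It may be an arbitrarily small ball. Let $\mathcal M=C(\bar D)^*$, which contains $L^1(D)$.

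An *oracle* is any map $G:\mathcal U\times V\to\mathcal M$. We think of $G(a,z)$ as the stochastic gradient at $a$ for the measurement $z$. No continuity is assumed. The following conditions will be used, with constants $L,\gamma>0$.

**(G1)** Monotonicity for exact data: $\langle G(a,u_c)-G(a',u_c),a-a'\rangle\ge0$ for all $a,a',c\in\mathcal U$.

**(G2)** Residual bound: $\|G(a,u_a+w)\|_{\mathcal M}\le L\|w\|$ for all $a\in\mathcal U$ and $\|w\|\le1$.

**(G3)** Coercivity: $\langle G(a,u_c),a-c\rangle\ge\gamma\|u_a-u_c\|^2$ for all $a,c\in\mathcal U$.

The *bias at noise level* $s$ is

$$\beta_G(s)=\sup\|\mathbb E\,G(a,u_a+\eta)\|_{\mathcal M}.$$

The supremum is over $a\in\mathcal U$ and over random elements $\eta$ of $V$ with finitely many values, $\mathbb E\eta=0$ and $\|\eta\|\le s$.

**Lemma 2.1.** *Fix $a\in\mathcal U$ and put $g(w)=G(a,u_a+w)$.*

(i) *If $\|w\|,\|w'\|,\|w+w'\|\le s$, then $\|g(w+w')-g(w)-g(w')\|_{\mathcal M}\le5\beta_G(s)$.*

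(ii) *If $\|g(w)\|_{\mathcal M}\le L\|w\|$ for $\|w\|\le s$, then $\|g(w)-g(w')\|_{\mathcal M}\le L\|w-w'\|+5\beta_G(s)$ for $\|w\|,\|w'\|\le s/2$.*

(iii) *If $\beta_G(s)=0$ and $g$ is bounded on the closed ball of radius $s$, then $g$ agrees there with a bounded linear operator.*

*Proof.* For (i), take $\eta$ uniform on the three points $w,w',-w-w'$, then on the two points $\pm(w+w')$, and subtract the resulting sums. Part (ii) follows from (i). In (iii), part (i) shows that $m\,g(w/m)$ has the same value for all positive integers $m\ge\|w\|/s$. This extends $g$ to an additive map on $V$ that is bounded on a ball, hence linear and continuous. □

Part (iii) is a form of Osband's principle for identification functions, see [12].

### 2.2. Oscillating coefficients

For the rest of Section 2, let $d\ge2$. Fix $c\in\mathcal U$ and write $u=u_c$, which is smooth in $D$.

By the flow-box theorem, every point at which $\nabla u\ne0$ lies in an open ball $W\Subset D$ on which there is $\psi\in C^\infty(\bar W)$ with

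$$\nabla u\ne0,\qquad\nabla\psi\ne0,\qquad\nabla u\cdot\nabla\psi=0\quad\text{on }\bar W.$$

This is the only place where $d\ge2$ is needed. We call $W$ a *patch*. Patches exist because $f>0$. Fix one, and put $\rho=|\nabla\psi|^2/|\nabla u|^2>0$.

A *profile* is a function $p(x,\theta_1,\theta_2)$ in $C_c^\infty(W\times\mathbb T^2)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\partial_i=\partial/\partial\theta_i$, and $\bar p(x)$ for the mean over $\mathbb T^2$. We use four spaces of profiles:

- $\mathcal E$ and $\mathcal O$ consist of those that are even and odd in $\theta_1$, respectively;
- $\mathcal R$ consists of those that do not depend on $\theta_1$;
- $\mathcal N=\{p\in\mathcal R:\bar p=0\}$.

For $k\in\mathbb N$, set

$$p^k(x)=p\big(x,\ ku(x)+k^2,\ k\psi(x)\big),$$

extended by zero to $D$. Also set $(1+p)^k=1+p^k$. Since $m_1\nabla u+m_2\nabla\psi\neq0$ for $(m_1,m_2)\ne0$, integration by parts in each Fourier mode shows that $p^k\rightharpoonup\bar p$ in $L^2(D)$.

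For a bounded real sequence, let $\operatorname{LIM}$ denote the limit of its Cesàro means along a fixed free ultrafilter. This functional is linear and lies between the lower and upper limits.

The shift $k^2$ has one purpose. By Weyl's theorem [13, Chapter 1, Theorem 3.2], a polynomial sequence with irrational leading coefficient is equidistributed modulo $1$. Hence $ku(x)+k^2$ is equidistributed modulo $2\pi$ for every $x$, and dominated convergence gives

$$\operatorname{LIM}_k\langle\mu,p^k\rangle=0\quad\text{for all }\mu\in\mathcal M,\ \text{ if }\partial_2p=0\text{ and }\bar p=0.\tag{2.2}$$

**Lemma 2.2.** *Let $a_k\in\mathcal U$ and $y_k\in V$. Let $\sigma\in L^2(D)^d$ satisfy $\int_D\sigma\cdot\nabla v=\int_Dfv$ for all $v\in V$. Suppose that the fields $r_k=a_k\nabla y_k-\sigma$ are smooth, are compactly supported in $W$, tend weakly to zero in $L^2$, and have uniformly bounded divergence. Then $\|u_{a_k}-y_k\|\to0$.*

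*Proof.* For $v\in V$ we have $\int_Da_k\nabla(y_k-u_{a_k})\cdot\nabla v=-\int_Dv\,\nabla\cdot r_k$. The sequence $\nabla\cdot r_k$ tends to zero weakly in $L^2$, hence strongly in $V^*$. Take $v=y_k-u_{a_k}$. □

The next lemma constructs, for each small odd profile $w$, a family of coefficients that all have approximately the state $u+k^{-1}w^k$.

**Lemma 2.3.** *Let $w\in\mathcal O$ satisfy $|\partial_1w|<1$, and let $g\in\mathcal N$. There is a unique $X=X[w,g]\in1+\mathcal E$ such that*

$$\partial_1\big(X(1+\partial_1w)\big)+\rho\,\partial_2(X\partial_2w)=0,\qquad X(1+\partial_1w)\big|_{\theta_1=0}=1+g.\tag{2.3}$$

*If $a_k=cX^k$ belongs to $\mathcal U$ for all $k$, then*

$$\|u_{a_k}-u-k^{-1}w^k\|\to0.\tag{2.4}$$

*For fixed $v\in\mathcal O$ and $g\in\mathcal N$, uniformly on $W\times\mathbb T^2$ as $\epsilon\to0$,*

$$X[\epsilon v,g]=1+g+\epsilon T_gv+O(\epsilon^2),\tag{2.5}$$

*where*

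$$T_gv=-(1+g)\partial_1v-\rho\int_0^{\theta_1}\partial_2\big((1+g)\partial_2v\big)\,d\theta_1'.$$

*Proof.* Put $Z=X(1+\partial_1w)$ and $\nu=\rho\,\partial_2w/(1+\partial_1w)$. Then (2.3) becomes the linear transport problem

$$\partial_1Z+\partial_2(\nu Z)=0,\qquad Z|_{\theta_1=0}=1+g.$$

It has a unique solution for $(\theta_1,\theta_2)\in\mathbb R\times\mathbb T$, which depends smoothly on $x$ and on parameters. The solution equals $1$ for $x$ outside the supports of $w$ and $g$.

The velocity $\nu$ is odd about both $\theta_1=0$ and $\theta_1=\pi$. By uniqueness, $Z$ is even about both points, and hence $2\pi$-periodic. Differentiation with respect to $\epsilon$ gives (2.5).

Conservation of mass gives $\bar Z=1$. The profile $X\partial_2w$ is odd in $\theta_1$, so its mean is zero. Therefore

$$r_k:=a_k\nabla(u+k^{-1}w^k)-c\nabla u=c(Z-1)^k\nabla u+c(X\partial_2w)^k\nabla\psi+k^{-1}c(X\nabla_xw)^k$$

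tends weakly to zero. Since $\nabla u\cdot\nabla\psi=0$, the term of order $k$ in $\nabla\cdot r_k$ is

$$kc|\nabla u|^2\big(\partial_1Z+\rho\,\partial_2(X\partial_2w)\big)^k=0.$$

The remaining terms are bounded, so Lemma 2.2 gives (2.4). □

### 2.3. A commutator obstruction

**Proposition 2.1.** *Let $G_n$ be oracles that satisfy* (G1). *Suppose that $\|G_n(a,u_a+w)\|_{\mathcal M}\le L\|w\|$ for $a\in\mathcal U$ and $\|w\|\le s_n$. Let $\epsilon_n>0$ satisfy*

$$\epsilon_n\to0,\qquad\epsilon_n/s_n\to0,\qquad\beta_{G_n}(s_n)/\epsilon_n^2\to0.$$

*Then, for all $\zeta\in\mathcal O$ and all $b\in\mathcal E$ with $\partial_2b=0$ and $\bar b=0$,*

$$\operatorname{LIM}_n\operatorname{LIM}_k\ \epsilon_n^{-1}\big\langle G_n(c,\,u+\epsilon_nk^{-1}\zeta^k),\,cb^k\big\rangle=0.\tag{2.6}$$

*Proof.* Choose $r\in(0,1)$ such that every smooth $a$ with $|a/c-1|\le r$ belongs to $\mathcal U$. Let $\mathcal N_0=\{g\in\mathcal N:\sup|g|<r\}$. Put $|\zeta|_1=\sup_k\|k^{-1}\zeta^k\|<\infty$ and $|b|_0=\sup|cb|$.

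For $v\in\mathcal O$ and $g\in\mathcal N_0$, write $X_n^{v,g}=X[\epsilon_nv,g]$ and $a_{n,k}=c(X_n^{v,g})^k$. By (2.5), $a_{n,k}\in\mathcal U$ for all large $n$ and all $k$. For $\zeta\in\mathcal O$ and $b\in\mathcal E$, define

$$\Phi_n^{v,g}(\zeta,b)=\epsilon_n^{-1}\operatorname{LIM}_k\big\langle G_n(a_{n,k},\,u_{a_{n,k}}+\epsilon_nk^{-1}\zeta^k),\,cb^k\big\rangle .$$

In what follows, $v,g,\zeta$ and their primed versions are fixed before $n\to\infty$. For large $n$, the function $\Phi_n^{v,g}$ is linear in $b$. By the residual bound and Lemma 2.1(i),

$$|\Phi_n^{v,g}(\zeta,b)|\le L|\zeta|_1|b|_0,\tag{2.7}$$

$$|\Phi_n^{v,g}(\zeta+\zeta',b)-\Phi_n^{v,g}(\zeta,b)-\Phi_n^{v,g}(\zeta',b)|\le o(\epsilon_n)|b|_0.\tag{2.8}$$

Thus $\Phi^{v,g}=\operatorname{LIM}_n\Phi_n^{v,g}$ is a bilinear form that satisfies (2.7). We must show that $\Phi^{0,0}(\zeta,b)=0$ for the profiles $b$ in the statement.

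Apply (G1) to the coefficients $c(X_n^{v,g})^k$ and $c(X_n^{v',g'})^k$, with the exact state of $c(X_n^{\zeta,0})^k$ as the data. By (2.4), the two residuals are $\epsilon_nk^{-1}(\zeta-v)^k$ and $\epsilon_nk^{-1}(\zeta-v')^k$, up to terms that vanish in $V$ as $k\to\infty$. Lemma 2.1(ii) then gives

$$\Phi_n^{v,g}(\zeta-v,\Delta_n)-\Phi_n^{v',g'}(\zeta-v',\Delta_n)\ge-o(\epsilon_n),\qquad\Delta_n=X_n^{v,g}-X_n^{v',g'}.\tag{2.9}$$

*Step 1. The oracle annihilates directions that preserve the state.* Let $h_n=X_n^{v,g'}-X_n^{v,g}$. We claim that

$$\Phi_n^{v,g}(\zeta,h_n)=o(\epsilon_n).\tag{2.10}$$

Fix $m\in\mathbb N$. In (2.9), take $v'=v+\zeta/m$, and use $v'$ also as the profile of the data. The second term then vanishes. By (2.5),

$$\Delta_n=-h_n-\epsilon_nT_{g'}\zeta/m+O(\epsilon_n^2),$$

so (2.7) yields

$$\Phi_n^{v,g}(\zeta/m,h_n)\le\epsilon_nL|\zeta|_1|T_{g'}\zeta|_0/m^2+o(\epsilon_n).$$

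Multiply by $m$ and use (2.8). This gives $\limsup_n\epsilon_n^{-1}\Phi_n^{v,g}(\zeta,h_n)\le C/m$, with $C$ independent of $m$. Letting $m\to\infty$, and then replacing $\zeta$ by $-\zeta$, proves (2.10).

Since $h_n\to g'-g$ uniformly and $\mathcal N_0$ is open in $\mathcal N$, we also obtain

$$\Phi^{v,g}(\zeta,h)=0\quad\text{for all }h\in\mathcal N.\tag{2.11}$$

*Step 2. A reciprocity identity.* By (2.5), $\Delta_n$ has the two expansions

$$\begin{aligned}\Delta_n&=(X_n^{v,g}-X_n^{v,g'})+\epsilon_nT_{g'}(v-v')+O(\epsilon_n^2)\\&=(X_n^{v',g}-X_n^{v',g'})+\epsilon_nT_g(v-v')+O(\epsilon_n^2).\end{aligned}$$

Insert the first into the first term of (2.9), and the second into the second term. By (2.10), the leading differences contribute $o(\epsilon_n)$. Dividing by $\epsilon_n$ and applying $\operatorname{LIM}_n$, we find

$$\Phi^{v,g}\big(\zeta-v,T_{g'}(v-v')\big)\ge\Phi^{v',g'}\big(\zeta-v',T_g(v-v')\big).$$

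Both sides are affine in $\zeta$, which ranges over a linear space. Their linear parts must therefore agree:

$$\Phi^{v,g}\big(\zeta,T_{g'}(v-v')\big)=\Phi^{v',g'}\big(\zeta,T_g(v-v')\big).\tag{2.12}$$

Now take $g'=g$ and $v'=my$, with $y\in\mathcal O$, and divide by $m$. The bound (2.7) is uniform in the superscripts of $\Phi$, so

$$\Phi^{v,g}(\zeta,T_gy)=\lim_{m\to\infty}\Phi^{my,g}(\zeta,T_gy).$$

Hence $\Phi^{v,g}(\zeta,T_gy)$ does not depend on $v$.

*Step 3. The commutator.* Fix $\zeta$ and an integer $j\ge1$. For $q\in\mathcal R$ and $h=h(x,\theta_2)$, put

$$\Lambda_hq=j^2hq-\rho\,\partial_2(h\,\partial_2q).$$

If $g\in\mathcal N_0$, then for each $x$ the operator $\Lambda_{1+g}$ is a positive Sturm–Liouville operator on $\mathbb T$. It depends smoothly on $x$, so it is a bijection of $\mathcal R$. The formula for $T_g$ gives

$$T_g(-jq\sin j\theta_1)=(\Lambda_{1+g}q)\cos j\theta_1+\rho\,\partial_2\big((1+g)\partial_2q\big),\tag{2.13}$$

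and the last term belongs to $\mathcal N$. By (2.11), (2.13) and Step 2, the linear functional

$$\ell_g(q)=\Phi^{v,g}(\zeta,q\cos j\theta_1),\qquad q\in\mathcal R,$$

does not depend on $v$. Taking $v=-jq\sin j\theta_1$ and $v'=0$ in (2.12), we obtain

$$\ell_g(\Lambda_{1+g'}q)=\ell_{g'}(\Lambda_{1+g}q).\tag{2.14}$$

The case $g'=0$ gives $\ell_g=\ell_0\circ\Lambda_{1+g}\Lambda_1^{-1}$. Substitute this into (2.14) and use $\Lambda_{1+g}=\Lambda_1+\Lambda_g$. The result is

$$\ell_0\big(\Lambda_g\Lambda_1^{-1}\Lambda_{g'}q-\Lambda_{g'}\Lambda_1^{-1}\Lambda_gq\big)=0.\tag{2.15}$$

This identity is trilinear. It therefore extends to all complex-valued $g,g'\in\mathcal N$ and $q\in\mathcal R$.

Let $\phi,\chi\in C_c^\infty(W)$, with $\chi=1$ on the support of $\phi$. Choose

$$g=\chi e^{i\theta_2},\qquad g'=\chi e^{2i\theta_2},\qquad q=\phi e^{-3i\theta_2}.$$

Since $\Lambda_{e^{im\theta_2}}e^{il\theta_2}=(j^2+\rho\, l(l+m))e^{i(l+m)\theta_2}$, the argument of $\ell_0$ in (2.15) equals

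$$j^2\phi\left(\frac{j^2+3\rho}{j^2+\rho}-\frac{j^2+6\rho}{j^2+4\rho}\right)=\frac{6j^2\rho^2}{(j^2+\rho)(j^2+4\rho)}\,\phi .$$

The factor in front of $\phi$ is smooth and positive. Hence $\Phi^{0,0}(\zeta,\phi\cos j\theta_1)=0$ for all $\phi\in C_c^\infty(W)$ and all $j\ge1$. Every $b$ in the statement is a uniformly convergent sum of such profiles, so (2.7) completes the proof. □

### 2.4. The lower bounds

**Theorem 2.1.** *Let $d\ge2$ and $L,\gamma>0$. There is $\kappa=\kappa(D,\Gamma,f,\mathcal U,L,\gamma)>0$ such that every oracle satisfying* (G1)–(G3) *obeys*

$$\beta_G(s)\ge\kappa s^2\quad\text{for all }0<s\le1.$$

*Proof.* Suppose not. Then there are oracles $G_n$ satisfying (G1)–(G3), and numbers $s_n\in(0,1]$, with $\beta_{G_n}(s_n)\le s_n^2/n^3$. Proposition 2.1 applies with $\epsilon_n=s_n/n$.

Take $0\ne\phi\in C_c^\infty(W)$ and $\zeta=\phi\sin\theta_1$. By (2.3),

$$X_n:=X[\epsilon_n\zeta,0]=(1+\epsilon_n\phi\cos\theta_1)^{-1}.$$

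For large $n$, the coefficients $a_{n,k}=cX_n^k$ belong to $\mathcal U$, and (G3) gives

$$\big\langle G_n(c,u_{a_{n,k}}),\,c(1-X_n)^k\big\rangle\ge\gamma\|u_{a_{n,k}}-u\|^2.$$

By (2.4), the right side tends to $\frac\gamma2\epsilon_n^2\int_D\phi^2|\nabla u|^2$ as $k\to\infty$. On the left side, use (2.4), Lemma 2.1(ii), and $1-X_n=\epsilon_n\phi\cos\theta_1+O(\epsilon_n^2)$. After division by $\epsilon_n^2$, we obtain

$$\operatorname{LIM}_n\operatorname{LIM}_k\ \epsilon_n^{-1}\big\langle G_n(c,u+\epsilon_nk^{-1}\zeta^k),\,c(\phi\cos\theta_1)^k\big\rangle\ge\frac\gamma2\int_D\phi^2|\nabla u|^2>0.$$

This contradicts (2.6). □

If the bias is exactly zero, coercivity can be dropped.

**Theorem 2.2.** *Let $d\ge2$ and $s>0$. Let $G$ satisfy* (G1) *and be bounded on the set $\{(a,z):a\in\mathcal U,\ \|z-u_a\|\le s\}$. If $\beta_G(s)=0$, then $G$ vanishes on this set.*

*Proof.* By Lemma 2.1(iii), $G(a,u_a+w)=B_aw$ for $\|w\|\le s$, where the linear operators $B_a:V\to\mathcal M$ are uniformly bounded. Fix $c\in\mathcal U$ and write $B=B_c$. We show that $B=0$.

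Since $G(a,u_a)=0$, condition (G1) with data $u_a$ gives

$$\langle B(u_a-u),a-c\rangle\le0\quad\text{if }a\in\mathcal U\text{ and }\|u_a-u\|\le s.\tag{2.16}$$

Fix a patch $W$. Proposition 2.1, with $G_n=G$, $s_n=s$ and $\epsilon_n=1/n$, gives

$$\operatorname{LIM}_k\langle B(k^{-1}\zeta^k),cb^k\rangle=0\tag{2.17}$$

for all $\zeta$ and $b$ as in that proposition. We test (2.16) with laminates.

Let $e\in C^\infty(\bar D)$ and $\phi\in C_c^\infty(W)$. For small $t>0$, put

$$c_t=c+t^2e,\qquad\mu_t=(1-t^2\phi^2)^{-1/2},\qquad b_t=\frac{c_t}c\left(\frac1{1+t\phi\cos\theta_1}-\mu_t\right).$$

Then $b_t\in\mathcal E$, $\partial_2b_t=0$ and $\bar b_t=0$. For small $t$ and all $k$, inequality (2.16) applies to

$$a_k=c_t\mu_t+cb_t^k=\frac{c_t}{1+t\phi\cos(ku+k^2)}.$$

On $W$, let $\Pi$ be the orthogonal projection onto $(\nabla u)^\perp$. Define the smooth elliptic matrix field

$$\mathsf A_t=c_t\big(I+(\mu_t-1)\Pi\big),$$

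which equals $c_tI$ outside the support of $\phi$. Let $z_t\in V$ solve $\int_D\mathsf A_t\nabla z_t\cdot\nabla v=\int_Dfv$ for all $v\in V$. It is smooth in $D$. Set

$$\zeta_t=t\phi\,\frac{\nabla z_t\cdot\nabla u}{|\nabla u|^2}\sin\theta_1\in\mathcal O.$$

Direct calculation gives

$$a_k\nabla(z_t+k^{-1}\zeta_t^k)-\mathsf A_t\nabla z_t=cb_t^k\,\Pi\nabla z_t+k^{-1}a_k(\nabla_x\zeta_t)^k.$$

This field tends weakly to zero. Its divergence is bounded because $\nabla u\cdot\Pi\nabla z_t=0$. Hence $\|u_{a_k}-z_t-k^{-1}\zeta_t^k\|\to0$ by Lemma 2.2, and (2.16) implies

$$\operatorname{LIM}_k\big\langle B(z_t-u+k^{-1}\zeta_t^k),\ (c_t\mu_t-c)+cb_t^k\big\rangle\le0.$$

Three of the four terms in the expansion vanish: one by (2.2), one because $k^{-1}\zeta_t^k\rightharpoonup0$ in $V$, and one by (2.17). What remains is

$$\langle B(z_t-u),c_t\mu_t-c\rangle\le0.\tag{2.18}$$

Define $Se\in V$ by $\int_Dc\nabla Se\cdot\nabla v=\int_De\nabla u\cdot\nabla v$ for all $v\in V$. Since $\mathsf A_t\nabla u=c_t\nabla u$, we have

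$$\int_D\mathsf A_t\nabla(z_t-u)\cdot\nabla v=-t^2\int_De\nabla u\cdot\nabla v.$$

Thus $(z_t-u)/t^2\to-Se$ in $V$ as $t\to0$. Also $(c_t\mu_t-c)/t^2\to e+c\phi^2/2$ uniformly. With $Q(e,h)=\langle BSe,h\rangle$, inequality (2.18) yields

$$Q(e,e)+\tfrac12Q(e,c\phi^2)\ge0.$$

Taking $\phi=0$ gives $Q(e,e)\ge0$. Replacing $e$ by $\tau e$ and letting $\tau\to0$ from both sides gives $Q(e,c\phi^2)=0$. By polarization, $Q(e,h)=0$ for all $h\in C_c^\infty(W)$ and all $e$. For such $h$ and every real $\tau$,

$$0\le Q(e+\tau h,e+\tau h)=Q(e,e)+\tau Q(h,e).$$

So $Q(h,e)=0$ for all $e\in C^\infty(\bar D)$, which means that $BSh=0$.

It remains to show that these vectors $Sh$, taken over all patches, span a dense subspace of $V$. Suppose that $p\in V$ is orthogonal to all of them in the inner product $\int_Dc\nabla\cdot\,\nabla\cdot$. Then $\nabla u\cdot\nabla p=0$ almost everywhere on each patch, and hence almost everywhere in $D$. Testing the state equation with $|p|$ gives

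$$\int_Df|p|=\int_Dc\nabla u\cdot\nabla|p|=0.$$

Therefore $p=0$, and $B=0$. □

**Corollary 2.1.** *Let $d\ge2$ and let $\mathcal U$ be convex. Let $\mathcal J:\mathcal U\times V\to\mathbb R$ be convex and Gâteaux differentiable in its first argument, and bounded on $\mathcal U\times V_0$ for every bounded $V_0\subset V$. Suppose that every $c\in\mathcal U$ minimizes $\mathbb E\,\mathcal J(\cdot,u_c+\eta)$ for every centered $\eta$ with finitely many values. Then $\mathcal J(a,z)$ does not depend on $a$.*

*Proof.* Let $\mathcal U'$ be an open supremum-norm ball of radius $r$ whose double lies in $\mathcal U$. For $a\in\mathcal U'$ and smooth $b$ with $\|b\|_\infty\le r$, convexity gives

$$D_a\mathcal J(a,z)b\le\mathcal J(a+b,z)-\mathcal J(a,z).$$

Hence $G=D_a\mathcal J$ is an $\mathcal M$-valued oracle on $\mathcal U'$, bounded for bounded $z$. It satisfies (G1), and $\beta_G(s)=0$ for every $s$. By Theorem 2.2, $D_a\mathcal J=0$ on $\mathcal U'\times V$. Such balls cover the convex set $\mathcal U$. □

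**Remark 2.1.** For smooth oracles, symmetric noise already exhibits the bias. Suppose that (G1)–(G3) hold and that, uniformly in $a$,

$$G(a,u_a+w)=B_aw+R_a(w,w)+O(\|w\|^3),$$

with $B_a$ linear and $R_a$ bilinear. Theorem 2.1 forces $\sup_{a,\|w\|=1}\|R_a(w,w)\|_{\mathcal M}\ge\kappa$. So, for one fixed pair $a,w$, the noise $\pm sw$ with equal probabilities has bias at least $\kappa s^2/2$ for all small $s$.

## 3. Estimating Random Parameters from Noisy Data

### 3.1. The limit of the monotone framework

Let $H$ be a separable Hilbert space that contains $C^\infty(\bar D)$ and is continuously embedded in $C(\bar D)$. An example is $H^m(D)$ with $m>d/2$. Let $Y=(Y_0,\dots,Y_M)$ be a bounded random vector with $Y_0=1$. Following [1], for $A=(a_0,\dots,a_M)\in\mathcal H=H^{M+1}$ we put

$$a(Y)=\sum_{t=0}^MY_ta_t,\qquad K=\{A\in\mathcal H:k_0\le a(Y)\le k_1\text{ almost surely}\}.$$

The true parameter is $A^\dagger\in K$, and its state is $u^\dagger=u_{a^\dagger(Y)}$. A sample is a pair $(Y,z)$, where $z=u^\dagger+\eta$ and $\mathbb E[\eta\,|\,Y]=0$.

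Let $K_0=\{a\in H:k_0\le a\le k_1\}$, and let $G:K_0\times V\to\mathcal M$ be continuous. Define $\mathbf G(A;Y,z)\in\mathcal H$ by

$$\langle\mathbf G(A;Y,z),A'\rangle_{\mathcal H}=\langle G(a(Y),z),a'(Y)\rangle\quad\text{for all }A'\in\mathcal H.$$

Given independent samples $(Y^n,z^n)$, the scheme of [1] with this oracle is

$$A_{n+1}=P_K\big[A_n-\alpha_n\big(\mathbf G(A_n;Y^n,z^n)+\varepsilon_nA_n\big)\big].\tag{3.1}$$

With $F(A)=\mathbb E\,\mathbf G(A;Y,z)$, it aims at a solution $\hat A\in K$ of

$$\langle F(\hat A),A-\hat A\rangle_{\mathcal H}\ge0\quad\text{for all }A\in K.\tag{3.2}$$

Step sizes, regularization parameters and averaging over minibatches do not affect (3.2). In this section, $\mathcal U=\{a\in C^\infty(\bar D):k_0<a<k_1\text{ on }\bar D\}$.

**Corollary 3.1.** *Let $d\ge2$, and let $G$ be bounded on $K_0\times V_0$ for every bounded $V_0\subset V$. Suppose that $F$ is monotone on $K$ for every $A^\dagger\in K$ when the data are exact.*

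(i) *Suppose that $A^\dagger$ solves (3.2) for every $A^\dagger\in K$ and all centered noise with $\|\eta\|\le s$. Then every $A\in K$ such that $a(Y)\in\mathcal U$ and $\|z-u_{a(Y)}\|\le s$ almost surely also solves (3.2).*

(ii) *Suppose that $G$ satisfies* (G2) *and* (G3), *and is Lipschitz in $a$ for the supremum norm, uniformly for bounded $z$. Then there is $\kappa'>0$ with the following property. For each $s\in(0,1]$ there are $A^\dagger\in K$ and centered noise with $\|\eta\|\le s$ for which every solution $\hat A$ of (3.2) satisfies*

$$\operatorname*{ess\,sup}_\Omega\|\hat a(Y)-a^\dagger(Y)\|_\infty\ge\kappa's^2.$$

*Proof.* The set $K$ contains $(c,0,\dots,0)$ for every $c\in\mathcal U$. Monotonicity of $F$ on these points gives (G1).

For (i), take $A^\dagger=(c,0,\dots,0)$ and $\eta$ independent of $Y$. Varying the zeroth mode in (3.2) gives $\mathbb E\,G(c,u_c+\eta)=0$. Thus $\beta_G(s)=0$. By Theorem 2.2, $\mathbf G(A;Y,z)=0$ almost surely for every $A$ in the statement.

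For (ii), let $\delta=(k_1-k_0)/4$. Apply Theorem 2.1 to the smooth coefficients strictly between $k_0+\delta$ and $k_1-\delta$. It provides such a coefficient $c$, and noise $\eta$ independent of $Y$, with

$$\|\mathbb E\,G(c,u_c+\eta)\|_{\mathcal M}\ge\kappa s^2/2.$$

Take $A^\dagger=(c,0,\dots,0)$, and let $\hat A$ solve (3.2). If the essential supremum is at least $\delta$, it is at least $\delta s^2$. Otherwise we may vary the zeroth mode of $\hat A$, and we obtain $\mathbb E\,G(\hat a(Y),u_c+\eta)=0$. With $L'$ the Lipschitz constant, it follows that $\kappa s^2/2\le L'\,\mathbb E\|\hat a(Y)-c\|_\infty$. So $\kappa'=\min\{\delta,\kappa/(2L')\}$ works. □

### 3.2. A consistent scheme without monotonicity

In this subsection $d\ge1$. Consider

$$G_0(a,z)=\nabla u_a\cdot\nabla(z-u_a).\tag{3.3}$$

An update direction of this form goes back to the asymptotic regularization method of Hoffmann and Sprekels [14]. It requires one solve of the state equation.

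The oracle $G_0$ is linear in the residual, so its bias is zero. It satisfies (G2). By (2.1), it satisfies (G3) with $\gamma=k_0$, which is a Minty condition. Theorem 2.1 therefore shows that it is not monotone when $d\ge2$. The scheme converges nevertheless.

Let $\mathcal S=\{A\in K:u_{a(Y)}=u^\dagger\text{ almost surely}\}$.

**Theorem 3.1.** *Let $\mathbb E[\eta\,|\,Y]=0$ and $\mathbb E\|\eta\|^2<\infty$. Fix $A_1\in K$, and let $\alpha_n,\varepsilon_n>0$ satisfy*

$$\varepsilon_n\to0,\qquad\sum_n\alpha_n\varepsilon_n=\infty,\qquad\sum_n\alpha_n^2<\infty.$$

*Then the iterates (3.1) with $G=G_0$ converge almost surely, in the norm of $\mathcal H$, to the minimal norm element $\bar A$ of $\mathcal S$.*

*Proof.* All norms and inner products of parameters are those of $\mathcal H$. Put $R(A)=\mathbb E\|u_{a(Y)}-u^\dagger\|^2$. The formula

$$E(A)v=\int_Da(Y)\nabla u^\dagger\cdot\nabla v-\int_Dfv$$

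defines a continuous affine map $E:\mathcal H\to L^2(\Omega;V^*)$. We have $\mathcal S=K\cap E^{-1}(0)$, and $\|E(A)\|^2\le k_1^2R(A)$ on $K$. Hence $\mathcal S$ is nonempty, closed and convex. It also contains every weak cluster point of a sequence in $K$ along which $R\to0$.

We claim that for each $\delta>0$ there is $C_\delta$ such that

$$-2\langle\bar A,A-\bar A\rangle\le\delta+\|A-\bar A\|^2+C_\delta R(A)\quad\text{for all }A\in K.\tag{3.4}$$

Otherwise, choose $A^m\in K$ violating (3.4) with $C_\delta=m$. Then $\|A^m-\bar A\|\le2\|\bar A\|$ and $R(A^m)\to0$. A weak cluster point $A\in\mathcal S$ satisfies $-2\langle\bar A,A-\bar A\rangle\ge\delta$, which contradicts the minimality of $\|\bar A\|$.

Let $\xi_n=\mathbf G(A_n;Y^n,z^n)$. Conditionally on the earlier samples, $\xi_n$ has mean $F(A_n)$, and its second moment is bounded by a constant. The noise does not contribute to $F$, so (2.1) gives

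$$\langle F(A),A-\bar A\rangle\ge k_0R(A)\quad\text{for all }A\in K.$$

Write $x_n=\|A_n-\bar A\|^2$ and $\lambda_n=\alpha_n\varepsilon_n$. Since $P_K$ is nonexpansive, (3.4) implies that, as soon as $\varepsilon_nC_\delta\le2k_0$,

$$x_{n+1}\le(1-\lambda_n)x_n+\delta\lambda_n+r_n,\tag{3.5}$$

where

$$r_n=-2\alpha_n\langle\xi_n-F(A_n),A_n-\bar A\rangle+\alpha_n^2\|\xi_n+\varepsilon_nA_n\|^2.$$

We have $\mathbb Er_n\le C\alpha_n^2(1+\mathbb Ex_n)$. With $\delta=1$, inequality (3.5) gives, for large $n$,

$$\max\{1,\mathbb Ex_{n+1}\}\le(1+2C\alpha_n^2)\max\{1,\mathbb Ex_n\}.$$

Thus $\sup_n\mathbb Ex_n<\infty$. It follows that the first terms of $r_n$ sum to an $L^2$-bounded martingale, and that the second terms have a finite expected sum. So $\sum_nr_n$ converges almost surely.

Put $t_n=\sum_{m\ge n}r_m$, which tends to zero. By (3.5),

$$x_{n+1}+t_{n+1}\le(1-\lambda_n)(x_n+t_n)+\lambda_n(\delta+t_n).$$

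Since $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$, we conclude that $\limsup_nx_n\le\delta$ almost surely. Finally, $\delta$ is arbitrary. □

**Remark 3.1.** The weak cluster point argument is familiar from Halpern-type methods, see [15]. Unlike the proofs in [1, 5], it does not follow the regularized solutions, and it needs no condition on $\varepsilon_n-\varepsilon_{n-1}$. If $\Gamma=\partial D$ and $H\subset H^1(D)$, then $\bar a(Y)=a^\dagger(Y)$ almost surely. Indeed, for a bounded source that is bounded below by a positive constant, the state determines the coefficient among $H^1$ functions with values in $[k_0,k_1]$, see [16].

## 4. Examples

**Example 4.1 (the order $s^2$ is attained).** The gradient of (1.2) is

$$G_{\rm ELS}(a,z)=\tfrac12\big(|\nabla z|^2-|\nabla u_a|^2\big)=G_0(a,z)+\tfrac12|\nabla(z-u_a)|^2.$$

By (2.1), for every $z$,

$$\langle G_{\rm ELS}(a,z)-G_{\rm ELS}(c,z),a-c\rangle=\frac12\int_D(a+c)|\nabla(u_a-u_c)|^2.$$

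So (G1) and (G3) hold. Condition (G2) and the Lipschitz condition of Corollary 3.1 follow from the bounds on $u_a$. Moreover,

$$\mathbb E\,G_{\rm ELS}(a,u_a+\eta)=\tfrac12\mathbb E|\nabla\eta|^2,$$

which gives $\beta_{G_{\rm ELS}}(s)=s^2/2$. Thus ELS has the optimal order of bias in the class of Theorem 2.1. The quadratic term that distinguishes it from $G_0$ supplies both its monotonicity and its bias.

**Example 4.2 (the assumption $d\ge2$ is needed).** Let $D=(0,1)$ and $\Gamma=\{0\}$. Then $au_a'=\sigma$, where $\sigma(x)=\int_x^1f$. The oracle

$$G(a,z)=\sigma(az'-\sigma)=\sigma a\,(z-u_a)'$$

has zero bias and satisfies (G2). Since $G(a,u_c)=\sigma^2(a/c-1)$, it satisfies (G1). It also satisfies (G3), because

$$\langle G(a,u_c),a-c\rangle=\int_0^1a^2c\,|u_a'-u_c'|^2.$$

Both Theorem 2.1 and Theorem 2.2 therefore fail for this one-dimensional problem.

**Example 4.3 (a second measurement suffices).** Let $z_1,z_2$ measure the same realization, with conditionally independent centered errors. Then

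$$\tfrac12\big(\nabla z_1\cdot\nabla z_2-|\nabla u_a|^2\big)$$

has the noise-free ELS gradient as its conditional mean. That mean is monotone, and it vanishes at the true coefficient. This is the repeated-observation device studied in [17]. It is not available when $Y$ has a continuous law and each realization is observed once. Likewise, a known variance field $\mathbb E[|\nabla\eta|^2\,|\,Y]$ can be subtracted from $|\nabla z|^2$ in $G_{\rm ELS}$.

## 5. Concluding Remarks

For $d\ge2$ and noise of unknown law, the monotone approach of [1] cannot be made consistent by choosing another bounded single-sample oracle of the kind studied here. Among monotone oracles with the residual bound and coercivity of ELS, a bias of order $s^2$ is unavoidable. The iteration itself needs no change: with the nonmonotone oracle (3.3), it converges under any centered noise of finite variance.

The lower bounds have definite limits. They use a deterministic source and boundedness in $\mathcal M$, which is more restrictive than the Hilbert space growth condition of [1]. They do not cover methods that couple different samples or that reparametrize the coefficient nonlinearly. Corollary 3.1 uses the fact that the admissible set contains deterministic coefficients. We have not settled the case $d=1$ with Dirichlet conditions at both ends. Finally, the constant $\kappa$ comes from an argument by contradiction, and its best value remains to be found.
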